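\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{The optimal almost sure rate for approximating the maximum likelihood estimator of a non-gradient drift in an elliptic diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an elliptic diffusion $dX_t=\mu(X_t,\theta)\,dt+\nu(X_t)\,dW_t$ with sufficiently smooth coefficients on a fixed interval $[0,T]$. We work on the event that the likelihood of the whole path has a unique, interior and nondegenerate maximum $\hat\theta$. Huzak, Lubura Strunjak and Vlahek \v Strok showed that the Euler approximation of $\hat\theta$, computed on the grid of step $\Delta_n=T/n$, has an asymptotically mixed normal error of order $\sqrt{\Delta_n}$. We determine what can be achieved along a single path as $n$ runs through all integers. Divided by $(\frac23\Delta_n\log n)^{1/2}$, the Euler error has the ellipsoid of their covariance matrix as its almost sure cluster set. Suppose that L\'evy areas contribute to this covariance, which is an explicit non-gradient condition. Then no sequence of estimators, the $n$-th of which uses only the $n$-th grid, has an error of smaller order than $\sqrt{\Delta_n}\,(\log n\log\log n)^{1/4}$. We find the best constant in this bound and an explicit estimator that attains it. The same rate is optimal for the Clark--Cameron integral $\int W^1dW^2$, and the conditional expectation given the observations does not attain it.
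\end{abstract}

\section{Introduction}
Consider a diffusion $X$ that stays in an open convex set $E\subseteq\R^k$ during a fixed time interval $[0,T]$ and solves
\begin{align}\label{sde}
dX_t=\mu(X_t,\theta)\,dt+\nu(X_t)\,dW_t,\qquad X_0=x_0 .
\end{align}
Here $W$ is a Brownian motion in $\R^k$, and $x_0$ and $S=\nu\nu^T$ are known. The parameter $\theta$, whose true value is $\theta_0$, ranges over a bounded open convex set $\Theta\subset\R^d$. The maximum likelihood estimator (MLE) $\hat\theta$ depends on the whole path. If only the values of $X$ at the times $t_i=i\Delta_n$, $\Delta_n=T/n$, are available, one can maximize the Euler discretization of the log-likelihood instead. This gives the approximate maximum likelihood estimator (AMLE) $\overline\theta_n$.

The distance between these two estimators was studied for $k=1$ in \cite{huz,lubhuz}. For $k\ge2$, Huzak, Lubura Strunjak and Vlahek \v Strok \cite{hlv} proved that $(\overline\theta_n-\hat\theta)/\sqrt{\Delta_n}$ is bounded in probability and converges stably to a mixed normal vector with a random covariance matrix $\Gamma$. Since $T$ is fixed, all the estimators are computed from one path. We ask how much of the rate $\sqrt{\Delta_n}$ survives along that path, for the AMLE and for any other estimator based on the same observations.

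We assume ellipticity and slightly more smoothness than \cite{hlv}, and work on the event that $\hat\theta$ is a unique, interior and nondegenerate maximum. Let $\Gamma^a$ be the part of $\Gamma$ that comes from L\'evy areas (see \eqref{Gamma}). It vanishes if $S^{-1}\mu$ is a gradient in $x$, and in particular if $k=1$. For the AMLE and $v\in\R^d$ we show that, almost surely,
\begin{align}\label{i1}
\limsup_{n\to\infty}\frac{|\ip{v}{\overline\theta_n-\hat\theta}|}{\sqrt{\Delta_n\log n}}=\Big(\frac23\Big)^{1/2}\sqrt{v^T\Gamma v}.
\end{align}
Our main result concerns arbitrary estimators $\tilde\theta_n$ based on $(X_{t_i},\,0\le i\le n)$. Almost surely,
\begin{align}\label{i2}
\limsup_{n\to\infty}\frac{|\ip{v}{\tilde\theta_n-\hat\theta}|}{\sqrt{\Delta_n}\,(\log n\log\log n)^{1/4}}\ge\Big(\frac{32}3\Big)^{1/4}\sqrt{v^T\Gamma^a v},
\end{align}
and one explicit estimator gives equality for all $v$. So where $\Gamma^a\ne0$, no estimator has the rate of \cite{hlv} almost surely, and the AMLE does not have the best almost sure rate.

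That L\'evy areas limit the accuracy of discrete approximations was discovered by Clark and Cameron \cite{cc}, and their role in the drift MLE was studied by Diehl, Friz and Mai \cite{dfm}. The lower bound of \cite{cc}, like the sharp bounds of M\"uller-Gronbach \cite{mg} for scalar equations, concerns a mean error for each $n$. In mean square the conditional expectation is the best approximation. We shall see that along a path it can have the wrong order. Almost sure upper bounds of order $n^{-1/2+\varepsilon}$ for the Euler scheme are due to Gy\"ongy \cite{gy}; see also \cite{kn}. The closest work on exact almost sure rates is that of Chen, Chen and Hong \cite{cch}. They prove laws of the iterated logarithm for numerical errors in equations with additive noise, along geometric sequences of grids. We know of no earlier sharp almost sure bound that covers all methods on the full sequence of equidistant grids.

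The rates come from the fact that these grids are not nested. The error of an estimator has one part that depends on the position of the grid points and one that does not. The first part is nearly independent for nearby values of $n$, so it reaches $\sqrt{2\log n}$ standard deviations. The second part changes slowly and reaches only $\sqrt{2\log\log n}$ standard deviations. For the AMLE the first part carries one third of the variance, which gives \eqref{i1}. Smoothing over $L$ observations makes the two variances of order $\Delta_n/L$ and $\Delta_nL$, and the best $L$ gives the rate in \eqref{i2}. For the lower bound we construct changes of measure that move $\hat\theta$ but asymptotically leave the law of the $n$-th sample unchanged. We then show that a mixture of them over $n$ is close to the original measure.

Several ingredients are borrowed. The other two thirds of the variance are familiar from the averaging of realized variance over shifted grids \cite{zma}. Our correction term is an antisymmetric analogue of a realized kernel \cite{bhls}. The mixtures are treated by the truncated second moment method of signal detection \cite{is}. The choice of the change of measure follows the duality between linear estimators and least favorable perturbations in optimal recovery \cite{don}.

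Section 2 collects notation and known tools, Section 3 defines the estimators, and Section 4 contains the assumptions and theorems. The theorems are proved in Section 5. Section 6 treats the Heston model and the Clark--Cameron integral. The lemmas of Section 5 are proved in the Appendix.

\section{Preliminaries}
We write $\ip{\cdot}{\cdot}$ for the Euclidean scalar product and $|\cdot|$ for the Euclidean and Frobenius norms. The symmetric and antisymmetric parts of a square matrix $B$ are $B^s=(B+B^T)/2$ and $B^a=(B-B^T)/2$. A positive semidefinite matrix $B$ defines the ellipsoid $\mathcal K(B)=\{B^{1/2}u:|u|\le1\}$. The \emph{cluster set} of a sequence is the set of its subsequential limits. The fractional part of $x$ is $\{x\}$. Constants $C$ may change from line to line and do not depend on $n$, which is always large.

For random elements $Y_n$ of a normed space we write $Y_n\prec n^{-a}$ if $\norm{Y_n}_{L^p}=O(n^{-a+\varepsilon})$ for all $p\ge1$ and $\varepsilon>0$. If $Y_n$ has further indices, the bound is uniform in them. Events $B_n$ are \emph{overwhelming} if $\PP(B_n^c)=O(n^{-p})$ for every $p$. If $Y_n\prec n^{-a}$, then the events $\{\norm{Y_n}\le n^{-a+\varepsilon}\}$ are overwhelming, so almost surely they occur for all large $n$.

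Let $\HH$ be a separable real Hilbert space. For $N=\sum_p\int_0^1h^p_s\,dW^p_s$ with $\HH$-valued adapted integrands, put $[N]=\sum_p\int_0^1\norm{h^p_s}_\HH^2\,ds$. If $M=\sum_p\int_0^1 f^p_s\,dW_s^p$ is real, put $[N,M]=\sum_p\int_0^1h_s^pf_s^p\,ds$.

\begin{lemma}\label{exp}
For $x,y>0$ we have $\PP(\norm N_\HH\ge x,\ [N]\le y)\le2e^{-x^2/(2y)}$.
\end{lemma}
This is the continuous form of Pinelis' inequality \cite{pin}. The Hessian of $h\mapsto\cosh(c\norm h_\HH)$ is at most $c^2\cosh(c\norm h_\HH)$ times the identity. Hence the process $\cosh(c\norm{N_t}_\HH)e^{-c^2[N]_t/2}$ is a supermartingale, and one takes $c=x/y$.

We use Wick's formula and the equivalence of all $L^p$-norms on Gaussian polynomials of bounded degree \cite[Chapters 1 and 5]{jan}. The \emph{second chaos} consists of the variables $M=\int_0^1\ip{\int_0^sf(s,u)\,dW_u}{dW_s}$, where $f$ is a nonrandom square integrable matrix function. Let $K$ be the Volterra operator with kernel $f$, and let $\norm M_{op}$ be the operator norm of $(K+K^*)/2$.

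\begin{lemma}\label{chaos}
If $\norm M_{op}\le1/4$, then $|\log\E e^M-\frac12\E M^2|\le C\norm M_{op}\,\E M^2$. If $|f(s,u)|\le\phi(s-u)$, then $\norm M_{op}\le\int_0^\infty\phi$.
\end{lemma}
Indeed, $M=\sum_j\gamma_j(\xi_j^2-1)$, where the $\gamma_j$ are the eigenvalues of $(K+K^*)/2$ and the $\xi_j$ are independent standard normal variables \cite[Theorem 6.1]{jan}. The first claim follows by expanding $-\gamma_j-\frac12\log(1-2\gamma_j)$. The second is Young's inequality. When $\norm M_{op}\le1/4$ we define the probability measure
\[
d\Q_M=(\E e^M)^{-1}e^M\,d\PP .
\]

The last tool is the Bismut--Elworthy--Li formula \cite{el}, in the weighted form of \cite[Proposition 3.2]{fll}.
\begin{lemma}\label{bel}
Let $\nu\in C_b^2(\R^k)$ have a bounded inverse. Let $dX=\nu(X)\,dW$, $X_0=x$, and $J_s=\partial X_s/\partial x$. For $\phi\in C_b^2(\R^k)$ and a bounded measurable real function $h$,
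\[
\E\Big[\phi(X_t)\int_0^th(s)\big(\nu(X_s)^{-1}J_s\big)^T dW_s\Big]=\int_0^th(s)\,ds\cdot\nabla_x\E\,\phi(X_t).
\]
\end{lemma}

\section{Estimation method}
Put $g(x,\theta)=S^{-1}(x)\mu(x,\theta)$ and $q=\frac12\ip{g}{\mu}$, and let $\nabla g$ be the Jacobian matrix in $x$. Write $X_i=X_{t_i}$, $\delta_i=X_i-X_{i-1}$ and $\mathcal G_n=\sigma(X_{t_0},\dots,X_{t_n})$. The log-likelihood and its Euler approximation are
\begin{align*}
\ell(\theta)&=\int_0^T\ip{g(X_s,\theta)}{dX_s}-\int_0^Tq(X_s,\theta)\,ds,\\
\ell_n(\theta)&=\sum_{i=1}^n\ip{g(X_{i-1},\theta)}{\delta_i}-\Delta_n\sum_{i=1}^nq(X_{i-1},\theta).
\end{align*}
The new estimator uses exponentially weighted sums of past increments,
\[
Z_i=\sum_{j<i}e^{-(i-j)/L_n}\,\delta_j,\qquad L_n=\Big(\frac{\log n}{6\log\log n}\Big)^{1/2}.
\]
They obey the recursion $Z_1=0$, $Z_{i+1}=e^{-1/L_n}(Z_i+\delta_i)$. With $\Phi_i=\nabla g(X_{i-1},\theta)$, define
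\begin{align}\label{star}
\ell_n^*(\theta)=\ell_n(\theta)+\frac12\sum_{i=1}^n\Big(\ip{\Phi_i\delta_i}{\delta_i}-\Delta_n\Tr[\Phi_iS(X_{i-1})]\Big)-\sum_{i=1}^n\ip{\Phi_i^aZ_i}{\delta_i}.
\end{align}
The first sum is the Milstein correction without L\'evy areas. The second sum increases the variance of the error but weakens its dependence on the position of the grid. Let $\overline\theta_n$ and $\theta_n^*$ be $\mathcal G_n$-measurable maximum points of $\ell_n$ and $\ell_n^*$ on the closure $Cl(\Theta)$.

\section{Assumptions and main theorems}
We suppose throughout that the solution of \eqref{sde} with $\theta=\theta_0$ does not leave $E$ up to time $T$, and we use two assumptions.
\begin{itemize}
\item[{\bf B1}] The function $\nu$ is of class $C^2$ on $E$, and $S(x)$ is positive definite for every $x\in E$.
\item[{\bf B2}] For an open set $O\supset Cl(\Theta)$, all mixed partial derivatives of $\mu$ of order at most $2$ in $x$ and at most $d+3$ in $\theta$ exist and are continuous on $E\times O$.
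\end{itemize}
Assumption (B1) is (A1) and (A4) of \cite{hlv}. Assumption (B2) is slightly stronger than (A2), (A3) and (A5) there, which ask for only one derivative in $x$ when the order in $\theta$ exceeds one.

Under (B1) and (B2), $\ell$ has a version in $C^3(Cl(\Theta))$, as shown in Section 5. Let $\Omega_0$ be the event that $\ell$ has a unique maximum point $\hat\theta$ on $Cl(\Theta)$, that $\hat\theta\in\Theta$, and that $H=-D^2\ell(\hat\theta)$ is positive definite. Restriction to $\Omega_0$ takes the place of (A6) of \cite{hlv}. On $\Omega_0$ put
\[
G_j(s)=\nu(X_s)^T\,\nabla\partial_{\theta_j}g(X_s,\hat\theta)\,\nu(X_s),\qquad j=1,\dots,d,
\]
and
\begin{align}\label{Gamma}
\begin{aligned}
\Sigma_{jl}&=\frac12\int_0^T\Tr[G_j(s)G_l(s)^T]\,ds,&\qquad\Gamma&=H^{-1}\Sigma H^{-1},\\
\Sigma^a_{jl}&=\frac12\int_0^T\Tr[G^a_j(s)G^a_l(s)^T]\,ds,&\Gamma^a&=H^{-1}\Sigma^aH^{-1}.
\end{aligned}
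\end{align}
On $\Sigma$ and $\Gamma$ the superscript $a$ is only a label, and all four matrices are positive semidefinite. The matrix $\Gamma$ is the limiting covariance in \cite{hlv}. We have $v^T\Gamma^av>0$ exactly when the vector field $\sum_j(H^{-1}v)_j\,\partial_{\theta_j}g(\cdot,\hat\theta)$ has a nonsymmetric Jacobian at some point of the path. This is the non-gradient condition. The two normalizations are
\[
a_n=\Big(\frac23\Delta_n\log n\Big)^{1/2},\qquad b_n=\sqrt{\Delta_n}\,\Big(\frac{32}{3}\log n\,\log\log n\Big)^{1/4}.
\]

\begin{theorem}\label{t-amle}
Assume (B1) and (B2). Almost surely on $\Omega_0$, the sequence $(\overline\theta_n-\hat\theta)/a_n$ is bounded and its cluster set is $\mathcal K(\Gamma)$.
\end{theorem}

The corrected estimator has an error of smaller order.

\begin{theorem}\label{t-star}
Assume (B1) and (B2). Almost surely on $\Omega_0$, the sequence $(\theta_n^*-\hat\theta)/b_n$ is bounded and its cluster set is $\mathcal K(\Gamma^a)$.
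\end{theorem}

The main theorem says that this ellipsoid cannot be made narrower in any fixed direction. The competing estimators are arbitrary, and they may depend on $\theta_0$.

\begin{theorem}\label{t-low}
Assume (B1) and (B2). For each $n$ let $\tilde\theta_n$ be a $\mathcal G_n$-measurable random vector, and let $v\in\R^d$. Almost surely on $\Omega_0$,
\[
\limsup_{n\to\infty}\frac{|\ip{v}{\tilde\theta_n-\hat\theta}|}{b_n}\ge\sqrt{v^T\Gamma^av},\qquad
\limsup_{n\to\infty}\frac{|\tilde\theta_n-\hat\theta|}{b_n}\ge\sqrt{\lambda_{\max}(\Gamma^a)} .
\]
\end{theorem}

The optimal almost sure behavior is compatible with the limit law of \cite{hlv}.

\begin{corollary}\label{cor}
Assume (B1) and (B2). Let $\theta_n^\circ=\overline\theta_n$ if $|\overline\theta_n-\theta^*_n|\le b_n(\log\log n)^{-1/4}$, and $\theta_n^\circ=\theta_n^*$ otherwise. Then $\PP(\Omega_0\cap\{\theta_n^\circ\ne\overline\theta_n\})\to0$, and Theorem \ref{t-star} holds with $\theta_n^\circ$ in place of $\theta_n^*$.
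\end{corollary}

\begin{remark}
The lower bound needs both the non-gradient condition and a rich sequence of grids. If $\nabla g$ is symmetric for all $(x,\theta)$, then \eqref{lin} below gives $\theta_n^*-\hat\theta=o(n^{-1+\varepsilon})$ almost surely on $\Omega_0$. Along $n=2^j$, Lemma \ref{bc} and \eqref{lin} give $\overline\theta_n-\hat\theta=O(\sqrt{\Delta_n\log\log n})$ almost surely on $\Omega_0$. Note also that $b_n/a_n$ tends to zero extremely slowly. The purpose of $\theta_n^*$ is to show that the bound is sharp, and we claim no advantage for it at practical sample sizes.
\end{remark}

\section{Proofs}
We first simplify the setting. Rescaling time leaves $\ell$, $\ell_n$, $\ell_n^*$, $\Delta_n\Gamma$ and $\Delta_n\Gamma^a$ unchanged, so we take $T=1$. These objects depend on $\nu$ only through $S$.

Let $E'\ni x_0$ be an open set with compact closure in $E$. Let $\phi\in C_c^\infty(E)$ take values in $[0,1]$ and equal $1$ near $Cl(E')$. Replace $\mu$ by $\phi\mu$ and $\nu$ by $(\phi S+(1-\phi)I)^{1/2}$, and extend the estimators arbitrarily to observations outside $E$. On paths that stay in $E'$, neither the law of $X$ \cite[Section 10.1]{sv} nor the objects above are changed. Countably many sets $E'$ exhaust $E$. By Girsanov's theorem, the law of the modified process is equivalent to the law of the process without drift. Our statements concern almost sure convergence or convergence in probability, so they are preserved by this change of measure.

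We may therefore assume that
\[
dX=\nu(X)\,dW,\qquad \nu\in C_b^2(\R^k),\qquad\nu^{-1}\text{ is bounded},
\]
on the Wiener space. The completed filtration $(\mathcal F_t)$ of $W$ is also that of $X$.

Let $\HH$ be the Sobolev space $H^{d+3}(\Theta)$, which is continuously embedded in $C^3(Cl(\Theta))$. By (B1) and (B2) we now have $g\in C_b^2(\R^k,\HH^k)$ and $q\in C_b^2(\R^k,\HH)$. So $\ell$, $\ell_n$ and $\ell_n^*$ are random elements of $\HH$. Up to and including Proposition \ref{low}, $\HH$ can be any separable Hilbert space and $g,q$ any such maps.

\subsection{Double integrals}
A \emph{kernel} is a real measurable function $\kappa(x,r)$ on $\R\times(0,\infty)$ with period $1$ in $x$. The variable $x$ is a position relative to the grid, and $r$ is a time lag in grid units. A sequence of kernels is \emph{admissible} if
\begin{align}\label{adm}
|\kappa_n(x,r)|\le C(\log n)\,e^{-r/\log n}.
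\end{align}
For kernels, $(\kappa,\kappa')$ and $\norm\kappa$ refer to $L^2([0,1]\times(0,\infty))$. We put $\bar\kappa(r)=\int_0^1\kappa(x,r)\,dx$.

A \emph{coefficient} is a bounded continuous adapted process $G$ with values in $\HH^{k\times k}$ such that $\norm{G_s-G_t}_{L^p}\le C_p|s-t|^{1/2}$ for every $p$. For $A\in L^2([0,1],\R^{k\times k})$, with norm $\norm A$, put
\[
(G,A)=\int_0^1\sum_{p,r}G_s^{pr}A_s^{pr}\,ds\in\HH,\qquad\norm G^2=\int_0^1\sum_{p,r}\norm{G^{pr}_s}_\HH^2\,ds .
\]
A functional $\lambda\in\HH^*$ acts on $G$ entrywise and gives a real coefficient $\lambda G$. Define
\[
I_n(G,\kappa)=\int_0^1\ip{G_sU_s}{dW_s},\qquad U_s=\sqrt n\int_0^s\kappa\big(ns,n(s-u)\big)\,dW_u .
\]

\begin{lemma}\label{br}
Let $G$ be a coefficient, let $A$ be nonrandom and of class $C^1$, and let $(\kappa_n)$ and $(\kappa_n')$ be admissible. Then
\begin{align*}
[I_n(G,\kappa_n)]-\norm{\kappa_n}^2\norm G^2&\prec n^{-1/4},\\
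[I_n(G,\kappa_n),I_n(A,\kappa'_n)]-(\kappa_n,\kappa'_n)\,(G,A)&\prec n^{-1/4}.
\end{align*}
\end{lemma}

Let $m=m(x,r)=\lfloor x\rfloor-\lfloor x-r\rfloor$ be the number of integers in $(x-r,x]$, and let $\psi(x)=\frac12-\{x\}$. We use two families of kernels, indexed by $\iota\in\{0,1\}$. The first belongs to the AMLE and the second to $\theta_n^*$:
\begin{align*}
\kappa^0_n&=\one_{\{m=0\}},& w^0_n&=(1-r)_+,&\beta_n^0&=\sqrt{(\log n)/3},\\
\kappa^1_n&=e^{-m/L_n},& w^1_n&=e^{-r/L_n},&\beta_n^1&=2\sqrt{L_n\log\log n}.
\end{align*}
Note that $a_n=\sqrt{2/n}\,\beta_n^0$ and $b_n=\sqrt{2/n}\,\beta_n^1$. The changes of measure will be built from
\[
\tau_n^0=\kappa_n^0-w_n^0,\qquad
\tau_n^1=\Big(\psi(x-r)-\psi(x)+\frac2{L_n}\psi(x)\psi(x-r)\one_{\{m\ge1\}}\Big)e^{-m/L_n}.
\]
The sequences $\kappa_n^\iota$, $w_n^\iota$ and $\beta_n^\iota\tau_n^\iota$ are admissible.

\begin{lemma}\label{expan}
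For the coefficient $G_s=\nu(X_s)^T\nabla g(X_s)\nu(X_s)$,
\[
\ell-\ell_n-n^{-1/2}I_n(G,\kappa_n^0)\prec n^{-1},\qquad\ell-\ell_n^*-n^{-1/2}I_n(G^a,\kappa_n^1)\prec n^{-1}.
\]
\end{lemma}

\begin{lemma}\label{ker}
Let $\iota\in\{0,1\}$.
\begin{itemize}
\item[(i)] We have $\norm{\kappa_n^0-w_n^0}^2=\frac16$, $\norm{w_n^0}^2=\frac13$, $\norm{\kappa^1_n-w_n^1}^2\sim\frac1{12L_n}$ and $\norm{w_n^1}^2=\frac{L_n}2$. Hence $\norm{\kappa_n^\iota}=o(\beta_n^\iota)$ and
\[
\norm{\kappa_n^\iota-w_n^\iota}\sqrt{2\log n}+\norm{w_n^\iota}\sqrt{2\log\log n}\sim\beta_n^\iota .
\]
\item[(ii)] We have $(\kappa_n^{\iota'},\tau_n^\iota)=\frac16$ for $0\le\iota'\le\iota$, and $\norm{6\beta_n^\iota\tau_n^\iota}^2\sim2\log n$.
\item[(iii)] We have $\bar\tau_n^0=0$ and $\norm{6\bar\tau_n^1-w_n^1/L_n}=O(1/L_n)$.
\item[(iv)] For $n/2\le N\le n$ put $w^\iota_{n,N}(r)=\sqrt{N/n}\;w_N^\iota(Nr/n)$. This kernel satisfies \eqref{adm}, and
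\[
I_N(G,w_N^\iota)=I_n(G,w^\iota_{n,N}),\qquad\norm{w^\iota_{n,N}-w_n^\iota}\le C(1-N/n)\norm{w_n^\iota}.
\]
\end{itemize}
\end{lemma}

\subsection{Upper bounds}
\begin{lemma}\label{bc}
Let $\mathcal N\subseteq\mathbb N$ be infinite, and let $c(n)$ be the number of its elements in $[1,n]$. Let $G$ be a coefficient, let $(\kappa_n)$ be admissible, and put $\sigma_n=\max(\norm{\kappa_n},1/\log n)$. Almost surely, for all $\lambda\in\HH^*$,
\[
\limsup_{n\in\mathcal N}\frac{|\lambda I_n(G,\kappa_n)|}{\sigma_n\sqrt{2\log c(n)}}\le\norm{\lambda G}.
\]
\end{lemma}

\begin{proposition}\label{up}
Let $G$ be a coefficient and $\iota\in\{0,1\}$. Almost surely, for all $\lambda\in\HH^*$,
\[
\limsup_n|\lambda I_n(G,\kappa_n^\iota)|/\beta_n^\iota\le\norm{\lambda G}.
\]
\end{proposition}
\begin{proof}
We omit $\iota$. Let $\mathcal N_1=\{\lfloor e^{j/\log j}\rfloor:j\ge3\}$ and $\mathcal N_2=\{\lfloor e^{\sqrt j}\rfloor:j\ge1\}$. Their counting functions are $O(\log n\log\log n)$ and $O(\log^2n)$. Let $n_2$ be the largest element of $\mathcal N_2$ not exceeding $n$, and $n_1$ the largest element of $\mathcal N_1$ not exceeding $n_2$. Then $1-n_2/n=O(1/\log n)$ and $n_1/n_2\to1$. Write
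\begin{align*}
I_n(G,\kappa_n)={}&\big(I_n(G,\kappa_n)-I_{n_2}(G,w_{n_2})\big)\\
&+\big(I_{n_2}(G,w_{n_2})-I_{n_1}(G,w_{n_1})\big)+I_{n_1}(G,w_{n_1}).
\end{align*}
By Lemma \ref{ker}(iv), the first term is $I_n(G,\kappa_n-w_{n,n_2})$. Its kernel has norm
\[
\norm{\kappa_n-w_n}+O(\norm{w_n}/\log n)\sim\norm{\kappa_n-w_n},
\]
because $L_n=o(\log n)$. The second term is $I_{n_2}(G,w_{n_2}-w_{n_2,n_1})$. It depends only on $n_2$, and its kernel has norm $o(\norm{w_n})$.

Apply Lemma \ref{bc} to the three terms with $\mathcal N=\mathbb N$, $\mathcal N_2$ and $\mathcal N_1$, respectively. Up to factors $1+o(1)$, the three normalizations are at most
\[
\norm{\kappa_n-w_n}\sqrt{2\log n},\qquad o(\beta_n),\qquad\norm{w_n}\sqrt{2\log\log n}.
\]
Their sum is asymptotic to $\beta_n$ by Lemma \ref{ker}(i).
\end{proof}

\subsection{Changes of measure}
Let $\mathcal A$ be the set of nonrandom $A\in C^1([0,1],\R^{k\times k})$ with $\norm A<1$. For $A\in\mathcal A$ and admissible $(\kappa_n)$, the variable $I_n(A,\kappa_n)$ belongs to the second chaos. By \eqref{adm} and Lemma \ref{chaos},
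\begin{align}\label{small}
\norm{I_n(A,\kappa_n)}_{op}\le Cn^{-1/2}\log^2n,\qquad\E I_n(A,\kappa_n)^2\le C\log^3n .
\end{align}
Define
\[
M_n^{\iota,A}=6\beta_n^\iota\,I_n(A,\tau_n^\iota),\qquad\Q_n^{\iota,A}=\Q_{M_n^{\iota,A}} .
\]
We need three properties of these measures. The first is that they shift the error by a known amount.

\begin{lemma}\label{shift}
Let $A\in\mathcal A$. If the events $B_n$ are overwhelming, then $\Q_n^{\iota,A}(B_n)\to1$. For every coefficient $G$, $0\le\iota'\le\iota$ and $\varepsilon>0$,
\[
\Q_n^{\iota,A}\Big(\big\lVert I_n(G,\kappa_n^{\iota'})/\beta_n^\iota-(G,A)\big\rVert_\HH>\varepsilon\Big)\to0 .
\]
\end{lemma}

The second property is that a mixture of these measures is close to $\PP$. It rests on two lemmas.

\begin{lemma}\label{mix}
Consider a sequence of finite families $(M_0,\dots,M_R)$ in the second chaos, along which $\max_i\norm{M_i}_{op}\cdot(1+\max_i\E M_i^2)\to0$.
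\begin{itemize}
\item[(i)] If $\E M_1^2\to0$, then $\norm{\Q_{M_0+M_1}-\Q_{M_0}}_{TV}\to0$.
\item[(ii)] Suppose that $R\to\infty$, that $\max_{i\ge1}\E M_i^2\le2\gamma\log R$ for a fixed $\gamma<1$, and that $\max_{1\le i<j}|\E M_iM_j|\to0$. Then
\[
\Big\lVert\frac1R\sum_{i=1}^R\Q_{M_0+M_i}-\Q_{M_0}\Big\rVert_{TV}\to0 .
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{dec}
Let $A\in\mathcal A$, and let $(\kappa_n)$ be admissible with $\bar\kappa_n=0$. Suppose that the variation of $\kappa_n(\cdot,r)$ over a period is also bounded by the right-hand side of \eqref{adm}. Then, for $n<n'\le2n$,
\[
|\E[I_n(A,\kappa_n)I_{n'}(A,\kappa_{n'})]|\le C\log^3n\,\Big(\frac1{n'-n}+\frac{n'-n}n\Big).
\]
\end{lemma}

For large $N$ put $K_N=\lceil\log^4N\rceil$ and
\[
\mathcal B_N=\{N+jK_N:\ 1\le j\le N/K_N^2\}.
\]
Choose $l$ uniformly from $\{J+1,\dots,2J\}$, and then $n$ uniformly from $\mathcal B_{l!}$. Let $\pi_J$ be the law of $n$. It is supported on $\{n>J!\}$.

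\begin{proposition}\label{plant}
For $A\in\mathcal A$ and $\iota\in\{0,1\}$, the mixture $\sum_n\pi_J(n)\,\Q_n^{\iota,A}$ converges to $\PP$ in total variation as $J\to\infty$.
\end{proposition}
\begin{proof}
We omit $\iota$ and $A$. Put $M'_n=6\beta_nI_n(A,\tau_n-\bar\tau_n)$. Let $V_N=0$ if $\iota=0$, and $V_N=(\beta_N/L_N)I_N(A,w_N)$ if $\iota=1$. In every use of Lemma \ref{mix} below, its standing hypothesis follows from \eqref{small} and the variance bounds given.

First we mix within a block $\mathcal B_N$. If $\iota=0$, then $M_n=V_N+M_n'$. If $\iota=1$, then $\beta_N/L_N=(\beta_n/L_n)(1+O(1/K_N))$ for $n\in\mathcal B_N$, and Lemma \ref{ker}(iii) and (iv) give
\[
\max_{n\in\mathcal B_N}\norm{M_n-V_N-M_n'}_{L^2}\le C\Big(\frac{\beta_N}{L_N}+\frac{\sqrt{\log\log N}}{K_N}\Big)\to0 .
\]
By Lemma \ref{mix}(i), we may replace $\Q_n$ by $\Q_{V_N+M_n'}$, uniformly in $n\in\mathcal B_N$.

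The cardinality $R$ of $\mathcal B_N$ satisfies $\log R\sim\log N$. Since $\norm{\tau_n-\bar\tau_n}\le\norm{\tau_n}$, Lemmas \ref{br} and \ref{ker}(ii) give
\[
\E M_n'^2\le(2\norm A^2+o(1))\log R .
\]
The functions $\psi$ and $m(\cdot,r)$ have variation at most $2$ over a period, so Lemma \ref{dec} applies to $6\beta_n(\tau_n-\bar\tau_n)$. Distinct $n,n'\in\mathcal B_N$ satisfy $K_N\le|n-n'|\le N/K_N$, and hence $|\E M_n'M_{n'}'|\le C/\log N$. Lemma \ref{mix}(ii) now yields
\begin{align}\label{block}
\Big\lVert\frac1R\sum_{n\in\mathcal B_N}\Q_n-\Q_{V_N}\Big\rVert_{TV}\to0,\qquad N\to\infty .
\end{align}
This settles the case $\iota=0$.

For $\iota=1$ we also mix over the blocks. With $h_N=L_N/N$,
\[
V_N=2\Big(\frac{\log\log N}{h_N}\Big)^{1/2}\int_0^1\Big\langle A_s\int_0^se^{-(s-u)/h_N}dW_u\,\Big|\,dW_s\Big\rangle .
\]
For $J<l\le2J$ we get $\E V_{l!}^2\le2\norm A^2\log\log l!=(2\norm A^2+o(1))\log J$. For $J<l<l'\le2J$ we get
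\[
|\E V_{l!}V_{l'!}|\le C\log J\,\sqrt{h_{l'!}/h_{l!}}\le CJ^{-1/2}\log J\to0 .
\]
Lemma \ref{mix}(ii) with $M_0=0$ and $R=J$ shows that $J^{-1}\sum_l\Q_{V_{l!}}\to\PP$ in total variation. Together with \eqref{block}, this proves the claim.
\end{proof}

The third property is that for $\iota=1$ and antisymmetric $A$, the change of measure cannot be detected from the $n$-th sample.

\begin{proposition}\label{invis}
If $A\in\mathcal A$ takes antisymmetric values, then
\[
\sup_{B\in\mathcal G_n}|\Q_n^{1,A}(B)-\PP(B)|\to0 .
\]
\end{proposition}
\begin{proof}
Write $M_n=M_n^{1,A}$, $\Q_n=\Q_n^{1,A}$, $L=L_n$ and $c_n=6\beta^1_n/\sqrt n$. We construct a probability density $\tilde D_n$ that is close to $D_n=d\Q_n/d\PP$ and satisfies $\E[\tilde D_n|\mathcal G_n]=1$.

\emph{Step 1: a discrete form of $M_n$.} The vectors
\[
\xi_i=\sqrt n\,(W_{t_i}-W_{t_{i-1}}),\qquad\zeta_i=\sqrt n\int_{t_{i-1}}^{t_i}\psi(ns)\,dW_s,\qquad1\le i\le n,
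\]
are independent, centered and Gaussian. In the definition of $M_n$, replace $A_s$ on each interval $[t_{i-1},t_i)$ by $A_i:=A_{t_{i-1}}$, and call the result $\check M_n$. Then $M_n-\check M_n\prec n^{-1}$. A pair of intervals with indices $j<i$ contributes
\[
c_ne^{-(i-j)/L}\Big(\ip{A_i\zeta_j}{\xi_i}-\ip{A_i\xi_j}{\zeta_i}+\frac2L\ip{A_i\zeta_j}{\zeta_i}\Big)
\]
to $\check M_n$. By antisymmetry, $\ip{A_i\zeta_j}{\xi_i}=-\ip{A_i\xi_i}{\zeta_j}$. By antisymmetry and It\^o's product rule, the pair $j=i$ contributes $-c_n\ip{A_i\xi_i}{\zeta_i}$. Hence $\check M_n=\sum_iY_i$, where $Y_i=\ip{u_i}{\zeta_i}$ and
\[
u_i=c_n\Big(-\sum_{j=1}^ne^{-|i-j|/L}A_{i\vee j}\,\xi_j+\frac2L\sum_{j<i}e^{-(i-j)/L}A_i\zeta_j\Big)\prec n^{-1/2}.
\]
The $Y_i$ are orthogonal, because $\zeta_i$ is independent of $(u_i,Y_1,\dots,Y_{i-1})$. So $\E\sum_iY_i^2=\E\check M_n^2$. The covariances between the Gaussian vectors $(\sqrt n\,u_i,\zeta_i)$ and $(\sqrt n\,u_j,\zeta_j)$ are bounded by $n^{o(1)}e^{-|i-j|/(2L)}$. By Wick's formula, the variance of $\sum_iY_i^2$ is at most $n^{-1+o(1)}$. Therefore
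\begin{align}\label{s1}
\sum_iY_i-M_n\prec n^{-1},\qquad\sum_iY_i^2-\E M_n^2\prec n^{-1/2}.
\end{align}

\emph{Step 2: centering given the sample.} Let $\mathcal H_i=\mathcal G_n\vee\mathcal F_{t_i}$, and put
\[
\tilde\xi_i=\sqrt n\,\nu(X_{i-1})^{-1}\delta_i,\qquad\zeta_i'=\zeta_i\one_{\{|\zeta_i|\le\log n\}},\qquad\eta_i=\zeta_i'-\E[\zeta_i'|\mathcal H_{i-1}] .
\]
The vector $\tilde\xi_i$ is $\mathcal G_n$-measurable, and $\tilde\xi_i-\xi_i\prec n^{-1/2}$. By the Markov property, conditioning an $\mathcal F_{t_i}$-measurable variable on $\mathcal H_{i-1}$ is the same as conditioning it on $\mathcal F_{t_{i-1}}\vee\sigma(X_i)$. In particular, $\eta_i$ is $\mathcal F_{t_i}$-measurable.

Let $J_s$ be the Jacobian of the flow started from $X_{i-1}$ at time $t_{i-1}$, and set
\[
\hat\zeta_i=\sqrt n\int_{t_{i-1}}^{t_i}\psi(ns)\big(\nu(X_s)^{-1}J_s\,\nu(X_{i-1})\big)^TdW_s .
\]
Since $\psi$ has mean zero, Lemma \ref{bel}, applied conditionally on $\mathcal F_{t_{i-1}}$, gives $\E[\hat\zeta_i|\mathcal H_{i-1}]=0$. The matrix in the integrand differs from the identity by a term $\prec n^{-1/2}$. So $\hat\zeta_i-\zeta_i\prec n^{-1/2}$, and clearly $\zeta_i'-\zeta_i\prec n^{-1/2}$. Conditional expectation is a contraction in $L^p$, so
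\[
\eta_i-\zeta_i\prec n^{-1/2}.
\]

\emph{Step 3: comparison of the sums.} Let $\tilde u_i$ be $u_i$ with every $\xi_j$ replaced by $\tilde\xi_j$. It is $\mathcal H_{i-1}$-measurable. Put $\tilde Y_i=\ip{\tilde u_i}{\eta_i}$. Then $\tilde u_i-u_i\prec n^{-1}$ and $\tilde Y_i-Y_i\prec n^{-1}$, whence
\begin{align}\label{s2}
\sum_i|\tilde Y_i|^3\prec n^{-1/2},\qquad\sum_i(\tilde Y_i^2-Y_i^2)\prec n^{-1/2}.
\end{align}
The linear term needs cancellation. Write $\sum_i(\tilde Y_i-Y_i)=c_n\sum_{h\in\mathbb Z}e^{-|h|/L}R_h$, where
\[
R_h=\sum_{i-j=h}\Big(\ip{A_{i\vee j}\xi_j}{\zeta_i}-\ip{A_{i\vee j}\tilde\xi_j}{\eta_i}+\frac2L\one_{\{h>0\}}\ip{A_i\zeta_j}{\eta_i-\zeta_i}\Big).
\]
Each of $\xi_i$, $\tilde\xi_i$, $\zeta_i$, $\eta_i$, $\xi_i\zeta_i^T$ and $\tilde\xi_i\eta_i^T$ is $\mathcal F_{t_i}$-measurable and has conditional mean zero given $\mathcal F_{t_{i-1}}$. For the last one, condition first on $\mathcal H_{i-1}$. Thus the summands of $R_h$, ordered by $i\vee j$, are martingale differences, and each is $\prec n^{-1/2}$. Burkholder's inequality gives $R_h\prec1$, and so
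\begin{align}\label{s3}
\sum_i(\tilde Y_i-Y_i)\prec n^{-1/2}.
\end{align}

\emph{Step 4: the density.} Let
\[
\tilde D_n=\prod_{i=1}^n\big(1+\tilde Y_i\one_{\{|\tilde u_i|\le n^{-1/4}\}}\big).
\]
Since $|\eta_i|\le2\log n$, all factors lie in $[\frac12,\frac32]$ for large $n$. The $i$-th factor is $\mathcal H_i$-measurable and has conditional mean $1$ given $\mathcal H_{i-1}$. Hence $\E[\tilde D_n|\mathcal G_n]=1$.

On an overwhelming event all the indicators equal $1$. Expand the logarithm and use \eqref{s1}--\eqref{s3}, \eqref{small} and Lemma \ref{chaos}. We obtain overwhelming events $B_n$ on which
\[
|\log\tilde D_n-\log D_n|\le n^{-1/4}.
\]
Both $D_n$ and $\tilde D_n$ are probability densities, so Lemma \ref{shift} gives
\[
\tfrac12\E|D_n-\tilde D_n|=\E(D_n-\tilde D_n)_+\le n^{-1/4}+\Q_n(B_n^c)\to0 .
\]
The measure with density $\tilde D_n$ agrees with $\PP$ on $\mathcal G_n$, and the claim follows.
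\end{proof}

\subsection{Cluster sets and the lower bound}
\begin{proposition}\label{clus}
Let $G$ be a coefficient and $\iota\in\{0,1\}$. Almost surely, for every bounded linear map $\Lambda:\HH\to\R^d$, the sequence $\Lambda I_n(G,\kappa_n^\iota)/\beta_n^\iota$ is bounded and its cluster set is $\{\Lambda(G,A):A\in L^2,\ \norm A\le1\}$.
\end{proposition}
\begin{proof}
This set is compact and convex, with support function $v\mapsto\norm{v^T\Lambda G}$. So Proposition \ref{up} gives boundedness and one inclusion.

For the other inclusion, fix $A\in\mathcal A$, $\varepsilon>0$ and $n_0$. Let $B$ be the event that $\norm{I_n(G,\kappa_n^\iota)/\beta_n^\iota-(G,A)}_\HH\le\varepsilon$ for some $n\ge n_0$. By Lemma \ref{shift}, $\Q_n^{\iota,A}(B)\to1$. By Proposition \ref{plant}, $\PP(B)=1$. Hence $(G,A)$ is almost surely a cluster point in $\HH$. Let $A$ run through a countable subset of $\mathcal A$ that is dense in the unit ball of $L^2$, and use that cluster sets are closed.
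\end{proof}

\begin{proposition}\label{low}
Let $G$ be a coefficient, $\vartheta$ a real random variable, and $\lambda$ a random element of $\HH^*$. Suppose that there are $\mathcal G_n$-measurable variables $\overline\vartheta_n$ such that, almost surely on an event $\Omega_1$,
\[
\sqrt n\,(\vartheta-\overline\vartheta_n)-\lambda I_n(G,\kappa_n^0)\to0 .
\]
Then any $\mathcal G_n$-measurable variables $\tilde\vartheta_n$ satisfy, almost surely on $\Omega_1$,
\[
\limsup_n\sqrt n\,|\tilde\vartheta_n-\vartheta|/\beta_n^1\ge\norm{\lambda G^a}.
\]
\end{proposition}
\begin{proof}
Write $\beta_n=\beta_n^1$ and $I_n=I_n(G,\kappa_n^0)$. The norm $\norm{\lambda G^a}$ is the supremum of $\lambda(G,A)$ over a fixed countable set of antisymmetric $A\in\mathcal A$. So it suffices to fix one such $A$ and prove the bound with $\lambda(G,A)$ on the right.

Suppose that this bound fails with positive probability. Then there are positive constants $c,\varepsilon,R,n_0$ and an event $F$ with $\PP(F)>0$ on which $\norm\lambda\le R$, $\lambda(G,A)>c+2\varepsilon$, and
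\[
\sqrt n\,|\tilde\vartheta_n-\vartheta|\le c\beta_n,\qquad|\sqrt n\,(\vartheta-\overline\vartheta_n)-\lambda I_n|\le\varepsilon\beta_n\qquad\text{for all }n\ge n_0 .
\]
Let $\Q_n^\pm=\Q_n^{1,\pm A}$, with expectations $\E_n^\pm$, and let $B_n=\{\tilde\vartheta_n>\overline\vartheta_n\}\in\mathcal G_n$. For $n\ge n_0$, on the event $F\cap\{\norm{I_n/\beta_n\mp(G,A)}_\HH\le\varepsilon/R\}$ we have $\pm(\tilde\vartheta_n-\overline\vartheta_n)>0$. Lemma \ref{shift} therefore gives
\begin{align}\label{test}
\Q_n^+(F\setminus B_n)\to0,\qquad\Q_n^-(F\cap B_n)\to0 .
\end{align}

Next we replace $F$ by a function of the sample. Since $X$ generates $\mathcal F_1$, there is a Lipschitz map $f:C([0,1],\R^k)\to[0,1]$ with $\E|f(X)-\one_F|\le\PP(F)/4$. Let $f_n$ be the value of $f$ at the linear interpolation of the $n$-th sample. Then $f_n-f(X)\prec n^{-1/2}$, so $\E_n^\pm|f_n-f(X)|\to0$ by Lemma \ref{shift}. Apply Proposition \ref{plant} to the fixed variables $\one_F$ and $|f(X)-\one_F|$. With \eqref{test}, we get
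\begin{align*}
\liminf_J\sum_n\pi_J(n)\,\E_n^+[f_n\one_{B_n}]&\ge\tfrac34\PP(F),\\
\limsup_J\sum_n\pi_J(n)\,\E_n^-[f_n\one_{B_n}]&\le\tfrac14\PP(F).
\end{align*}
But $f_n\one_{B_n}$ is $\mathcal G_n$-measurable and takes values in $[0,1]$. By Proposition \ref{invis}, the difference of the two sums tends to zero. This contradicts $\PP(F)>0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t-amle} and \ref{t-star}]
Let $G$ be as in Lemma \ref{expan}. On $\Omega_0$ define the bounded linear map $\Lambda:\HH\to\R^d$ by $\Lambda h=H^{-1}Dh(\hat\theta)$.

Fix a point of $\Omega_0$. Suppose that $\epsilon_n=\norm{\ell-\ell_n'}_\HH\to0$ and that $\theta_n'$ maximizes $\ell_n'$ on $Cl(\Theta)$. Uniqueness of $\hat\theta$ gives $\theta_n'\to\hat\theta$. Hence, for large $n$,
\[
0=D\ell_n'(\theta'_n)=D(\ell_n'-\ell)(\hat\theta)-H(\theta'_n-\hat\theta)+O\big(\epsilon_n|\theta_n'-\hat\theta|+|\theta_n'-\hat\theta|^2\big).
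\]
It follows first that $\theta_n'-\hat\theta=O(\epsilon_n)$, and then that $\hat\theta-\theta_n'=\Lambda(\ell-\ell_n')+O(\epsilon_n^2)$.

By Lemmas \ref{br} and \ref{expan} and the Burkholder--Davis--Gundy inequality, both $\ell-\ell_n$ and $\ell-\ell_n^*$ are $\prec n^{-1/2}$. So almost surely on $\Omega_0$, for every $\varepsilon>0$,
\begin{align}\label{lin}
\begin{aligned}
\hat\theta-\overline\theta_n&=n^{-1/2}\Lambda I_n(G,\kappa_n^0)+o(n^{-1+\varepsilon}),\\
\hat\theta-\theta^*_n&=n^{-1/2}\Lambda I_n(G^a,\kappa_n^1)+o(n^{-1+\varepsilon}).
\end{aligned}
\end{align}
By \eqref{Gamma}, $\norm{v^T\Lambda G}^2=2v^T\Gamma v$ and $\norm{v^T\Lambda G^a}^2=2v^T\Gamma^av$. Thus the cluster sets in Proposition \ref{clus} are the symmetric sets $\sqrt2\,\mathcal K(\Gamma)$ and $\sqrt2\,\mathcal K(\Gamma^a)$. Since $a_n=\sqrt{2/n}\,\beta^0_n$ and $b_n=\sqrt{2/n}\,\beta_n^1$, both theorems follow.
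\end{proof}

\begin{proof}[Proof of Theorem \ref{t-low}]
By \eqref{lin}, Proposition \ref{low} applies on $\Omega_0$ with $\vartheta=\ip{v}{\hat\theta}$, $\overline\vartheta_n=\ip{v}{\overline\theta_n}$ and $\lambda=v^T\Lambda$. This gives the first inequality. The second follows by taking the supremum over a countable dense set of unit vectors $v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $|\theta_n^\circ-\theta_n^*|=o(b_n)$, so the cluster set is unchanged. By \eqref{lin} and Lemmas \ref{br} and \ref{ker}(i), the sequence $(\overline\theta_n-\theta_n^*)/\sqrt{L_n/n}$ is bounded in probability on $\Omega_0$. Finally, $\sqrt{L_n/n}=b_n(8\log\log n)^{-1/2}$ is of smaller order than the threshold.
\end{proof}

\section{Examples}
The example of \cite{hlv} is the Heston model
\begin{align*}
dY_t&=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t^1,\\
dX_t&=(\alpha-\beta Y_t)\,dt+\sigma_2\sqrt{Y_t}\,\big(\rho\,dW_t^1+\sqrt{1-\rho^2}\,dW_t^2\big),
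\end{align*}
with $\theta=(a,b,\alpha,\beta)$, $\sigma_1,\sigma_2,Y_0>0$ and $|\rho|<1$. Suppose that the true value satisfies $2a\ge\sigma_1^2$. Then $Y$ stays positive, and (B1) and (B2) hold on $E=(0,\infty)\times\R$. Almost surely $\ell$ is a strictly concave quadratic function. So $\Omega_0$ increases to an event of probability one when $\Theta$ runs through larger and larger balls.

Write $S=yS_0$ with a constant matrix $S_0$, and put
\[
c=\frac1{\int_0^TY_t\,dt\int_0^TY_t^{-1}dt-T^2}\begin{bmatrix}\int_0^TY_t\,dt\\ T\end{bmatrix},\qquad V=\frac{\sigma_1^2}2\int_0^T\frac{dt}{Y_t^2}.
\]
Up to additive constants, the four vector fields $\sum_l(H^{-1})_{jl}\partial_{\theta_l}g$ are $c_1e_1/y$, $c_2e_1/y$, $c_1e_2/y$ and $c_2e_2/y$, where $e_1,e_2$ are the unit vectors in the coordinates $(y,x)$. Since $\nu^T\nabla(e_p/y)\,\nu=-y^{-2}(\nu^Te_p)(\nu^Te_1)^T$, formula \eqref{Gamma} gives
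\[
\Gamma=V\,S_0\otimes cc^T,\qquad\Gamma^a=\frac{(1-\rho^2)\sigma_2^2}2\,V\begin{bmatrix}0&0\\0&1\end{bmatrix}\otimes cc^T .
\]
So all four coordinates of the AMLE have errors of exact almost sure order $\sqrt{\Delta_n\log n}$. For $\hat\alpha$ and $\hat\beta$ the lower bound is strictly positive. For instance, every sequence of $\mathcal G_n$-measurable estimators $\tilde\alpha_n$ satisfies
\[
\limsup_n\frac{|\tilde\alpha_n-\hat\alpha|}{\sqrt{\Delta_n}\,(\log n\log\log n)^{1/4}}\ge\Big(\frac23\Big)^{1/4}c_1\sigma_1\sigma_2\Big((1-\rho^2)\int_0^T\frac{dt}{Y_t^2}\Big)^{1/2}
\]
almost surely, and the maximum point of \eqref{star} gives equality.

The second example is the integral $\vartheta=\int_0^1W^1_t\,dW_t^2$ of Clark and Cameron \cite{cc}, with $X=W$ observed at the times $i/n$. In Section 5 take $\HH=\R$, $g(x)=(0,x_1)^T$ and $q=0$. Then $\ell=\vartheta$, $G=e_2e_1^T$ and $\norm{G^a}^2=\frac12$. The best approximation in mean square is
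\[
\E[\vartheta|\mathcal G_n]=\frac12\sum_{i=1}^n(W_{t_{i-1}}^1+W^1_{t_i})\,\delta_i^2,
\]
where superscripts denote coordinates. Its error is $n^{-1/2}I_n(G^a,\kappa_n^0)$, so Proposition \ref{clus} gives
\[
\limsup_n\sqrt{\frac n{\log n}}\;\big|\E[\vartheta|\mathcal G_n]-\vartheta\big|=\frac1{\sqrt6}\quad\text{a.s.}
\]
By Proposition \ref{low}, all $\mathcal G_n$-measurable variables $\tilde\vartheta_n$ satisfy
\[
\limsup_n\frac{\sqrt n\,|\tilde\vartheta_n-\vartheta|}{(\log n\log\log n)^{1/4}}\ge\Big(\frac23\Big)^{1/4}\quad\text{a.s.}
\]
By Lemma \ref{expan} and Proposition \ref{clus}, equality holds for
\[
\tilde\vartheta_n=\E[\vartheta|\mathcal G_n]-\frac12\sum_{i=1}^n\big(Z_i^1\delta_i^2-Z_i^2\delta_i^1\big).
\]

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{br}]
Let $U$ and $U'$ be the Gaussian processes associated with $\kappa_n$ and $\kappa_n'$. Both brackets are finite sums of integrals $\int_0^1c_sU_s^pU_s'^r\,ds$, with $U'=U$ in the first case. Here $c$ is a bounded process, real or $\HH$-valued, that is $\frac12$-H\"older in every $L^p$. It suffices to show that
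\begin{align}\label{lln}
\int_0^1c_s\big(U_s^pU_s'^r-\one_{\{p=r\}}(\kappa_n,\kappa_n')\big)\,ds\prec n^{-1/4}.
\end{align}
By \eqref{adm}, all covariances between $(U_s,U_s')$ and $(U_t,U_t')$ are bounded by $C(\log^3n)e^{-n|t-s|/\log n}$. For an interval $B$ of length $|B|$, Wick's formula shows that $\int_BU_s^pU_s'^r\,ds$ has variance at most $C|B|n^{-1}\log^7n$. By periodicity and \eqref{adm}, its mean is
\[
\one_{\{p=r\}}\int_B\int_0^{ns}(\kappa_n\kappa_n')(ns,y)\,dy\,ds=\one_{\{p=r\}}|B|\,(\kappa_n,\kappa_n')+O(n^{-1}\log^4n).
\]
Divide $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal intervals and freeze $c$ at their left endpoints. This changes the left-hand side of \eqref{lln} by a term $\prec n^{-1/4}$. Each interval then contributes a term $\prec n^{-3/4}$, by the equivalence of norms on Gaussian polynomials. Summation gives \eqref{lln}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expan}]
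For $s\in[t_{i-1},t_i)$ put $\underline s=t_{i-1}$. We use two facts. First, if an adapted integrand is $\prec n^{-1}$ uniformly in $s$, then so is its It\^o integral. Second, for $\phi\in C_b^2$,
\[
\int_{t_{i-1}}^{t_i}\big(\phi(X_s)-\phi(X_{\underline s})\big)\,ds=\int_{t_{i-1}}^{t_i}(t_i-s)\,d\phi(X_s).
\]
By It\^o's formula, the sum of these terms over $i$ is $\prec n^{-1}$. This remains true when they are multiplied by bounded $\mathcal F_{t_{i-1}}$-measurable weights.

We have
\[
\ell-\ell_n=\int_0^1\ip{g(X_s)-g(X_{\underline s})}{\nu(X_s)\,dW_s}-\int_0^1\big(q(X_s)-q(X_{\underline s})\big)\,ds .
\]
The last integral is $\prec n^{-1}$. Taylor's formula gives
\[
\nu(X_s)^T\big(g(X_s)-g(X_{\underline s})\big)-G_s(W_s-W_{\underline s})\prec n^{-1}.
\]
The process associated with $\kappa_n^0$ is $U_s=\sqrt n(W_s-W_{\underline s})$, so the first claim follows.

By It\^o's formula, the first correction in \eqref{star} equals
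\[
\sum_i\int_{t_{i-1}}^{t_i}\ip{\Phi_i^s(X_t-X_{i-1})}{dX_t}+\frac12\sum_i\int_{t_{i-1}}^{t_i}\Tr\big[\Phi_i(S(X_t)-S(X_{i-1}))\big]\,dt .
\]
Up to a term $\prec n^{-1}$, this is $n^{-1/2}I_n(G^s,\kappa^0_n)$.

For $j<i$ and $s\in[t_{i-1},t_i)$, the $L^p$-norm of $\delta_j-\nu(X_s)(W_{t_j}-W_{t_{j-1}})$ is at most $C_p\sqrt{i-j}/n$. Hence
\[
Z_i-\nu(X_s)\sum_{j<i}e^{-(i-j)/L_n}(W_{t_j}-W_{t_{j-1}})\prec n^{-1}.
\]
So the last sum in \eqref{star} is $n^{-1/2}I_n(G^a,\kappa_n^1-\kappa_n^0)$, up to a term $\prec n^{-1}$. The second claim follows from
\[
I_n(G,\kappa_n^0)-I_n(G^s,\kappa_n^0)+I_n(G^a,\kappa_n^1-\kappa_n^0)=I_n(G^a,\kappa_n^1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{ker}]
We have $\kappa_n^0=\one_{\{r\le\{x\}\}}$, so $\bar\kappa_n^0=w_n^0$ and $\bar\tau_n^0=0$. Since $\norm{\kappa_n^0}^2=\frac12$ and $\norm{w_n^0}^2=\frac13$, we get $\norm{\tau_n^0}^2=(\kappa_n^0,\tau_n^0)=\frac16$. This proves (i)--(iii) for $\iota=0$.

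For $\iota=1$ write $L=L_n$ and
\[
z=r-m=\psi(x-r)-\psi(x).
\]
Fix $r$ and let $x$ be uniform on $[0,1]$. Then $z$ equals $\{r\}$ with probability $1-\{r\}$, and $\{r\}-1$ otherwise. So $z$ has mean zero and second moment $\{r\}(1-\{r\})$, whose average over a period in $r$ is $\frac16$. Therefore $\norm{ze^{-r/L}}^2\sim L/12$.

Now use $e^{-m/L}=e^{-r/L}(1+z/L+O(L^{-2}))$ and $z^2+2\psi(x)\psi(x-r)=\psi(x)^2+\psi(x-r)^2$. Since $m=0$ forces $r<1$, we obtain
\begin{align*}
\kappa_n^1-w_n^1&=e^{-r/L}\big(z/L+O(L^{-2})\big),\\
\tau_n^1&=e^{-r/L}\Big(z+\frac{\psi(x)^2+\psi(x-r)^2}L+O(L^{-2})+O(L^{-1})\one_{\{r<1\}}\Big).
\end{align*}
Thus $\norm{\kappa_n^1-w_n^1}^2\sim1/(12L)$ and $\norm{\tau_n^1}^2\sim L/12$. Since $\int_0^1\psi^2=\frac1{12}$, averaging the second line over $x$ gives (iii). The asymptotic relations in (i) and (ii) follow from $\log n=6L^2\log\log n$.

On $\{m=0\}$ we have $\tau_n^1=r$, and its integral over this set is $\int_0^1x^2/2\,dx=\frac16$. On $\{m=j\}$ with $j\ge1$, the pair $(x,x-r)$ ranges over a product of two unit intervals, so $\tau_n^1$ has integral zero there. Both $\kappa^0_n$ and $\kappa_n^1$ are functions of $m$ that equal $1$ at $m=0$. This gives the scalar products in (ii).

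The identity in (iv) and the bound \eqref{adm} are immediate. For the last inequality, note that $L_N/L_n=1+O(1-N/n)$. Moreover, the functions $w(r)=(1-r)_+$ and $w(r)=e^{-r}$ satisfy $\norm{w(c\,\cdot)-w}\le C|c-1|$ for $c\in[\frac14,4]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bc}]
Write $I_n=I_n(G,\kappa_n)$. For rational $y>0$ and $\gamma>1$, Lemma \ref{exp} gives
\[
\PP\Big(\norm{I_n}_\HH\ge\sigma_n\sqrt{2\gamma y\log c(n)},\ [I_n]\le y\sigma_n^2\Big)\le2c(n)^{-\gamma},
\]
which is summable over $n\in\mathcal N$. By Lemma \ref{br}, almost surely on $\{\norm G^2<y\}$ we have $[I_n]\le y\sigma_n^2$ for all large $n$. The Borel--Cantelli lemma yields
\[
\limsup_{n\in\mathcal N}\frac{\norm{I_n}_\HH}{\sigma_n\sqrt{2\log c(n)}}\le\norm G\quad\text{a.s.}
\]
The same argument applies to the real coefficients $\lambda G$, for $\lambda$ in a countable dense subset of $\HH^*$. The displayed bound in $\HH$ then extends the conclusion to all $\lambda$.
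\end{proof}

\begin{proof}[Proof of Lemma \ref{shift}]
Write $M_n=M_n^{\iota,A}$, $\Q_n=\Q_n^{\iota,A}$ and $I_n=I_n(G,\kappa_n^{\iota'})$. By \eqref{small} and Lemmas \ref{chaos}, \ref{br} and \ref{ker}(ii),
\[
\E(d\Q_n/d\PP)^2=\exp(\E M_n^2+o(1))=O(n^2).
\]
The first claim follows by the Cauchy--Schwarz inequality.

The integrand of $M_n$ is a centered Gaussian process with bounded variance. Hence $d\Q_n'=\exp(M_n-\frac12[M_n])\,d\PP$ defines a probability measure \cite[Section 6.2]{ls}. By the same three lemmas, there are overwhelming events $B_n$ on which
\[
\frac{d\Q_n}{d\Q_n'}\le2,\qquad[I_n]\le C\norm{\kappa_n^{\iota'}}^2,\qquad\big\lVert[I_n,M_n]-\beta_n^\iota(G,A)\big\rVert_\HH\le1 .
\]
By Girsanov's theorem, $I_n-[I_n,M_n]$ is an It\^o integral with respect to a $\Q_n'$-Brownian motion, and its bracket is $[I_n]$. Lemma \ref{exp} bounds the probability in the statement by
\[
\Q_n(B_n^c)+4\exp\Big(-\frac{(\varepsilon\beta_n^\iota-1)^2}{2C\norm{\kappa_n^{\iota'}}^2}\Big).
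\]
This tends to zero by Lemma \ref{ker}(i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{mix}]
Let $\E_0$ be the expectation under $\Q_{M_0}$, and put $\rho_i=d\Q_{M_0+M_i}/d\Q_{M_0}$. By Lemma \ref{chaos}, uniformly in $i,j\ge1$ and $t\in[0,1]$,
\[
\E_0\rho_i\rho_j=\exp\big(\E M_iM_j+o(1)\big),\qquad\E_0\rho_i^{1+t}=\exp\Big(\frac{t(1+t)}2\E M_i^2+o(1)\Big).
\]
In case (i) this gives $\E_0(\rho_1-1)^2\to0$.

In case (ii), choose $t\in(0,1)$ and $\gamma'$ with $(1+t)\gamma<\gamma'<1$. Put $\rho=R^{-1}\sum_i\rho_i$ and $\rho'=R^{-1}\sum_i\rho_i\one_{\{\rho_i\le R^{\gamma'}\}}$. Then
\[
\E_0|\rho-\rho'|\le R^{-t\gamma'}\max_i\E_0\rho_i^{1+t}\le CR^{-t(\gamma'-(1+t)\gamma)}\to0,
\]
so $\E_0\rho'\to1$. Also $\E_0\rho'^2\le R^{\gamma'-1}+\max_{i\ne j}\E_0\rho_i\rho_j=1+o(1)$. Hence $\rho'\to1$ in $L^2(\Q_{M_0})$, and $\E_0|\rho-1|\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dec}]
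Put $D=n'-n$ and $a(s)=|A_s|^2$. By the It\^o isometry, the expectation equals
\begin{align}\label{cov}
\sqrt{nn'}\int_0^1\int_h^1a(s)F_1(ns)F_2(n's)\,ds\,dh,
\end{align}
where $F_1=\kappa_n(\cdot,nh)$ and $F_2=\kappa_{n'}(\cdot,n'h)$. Fix $h$. Let $c_1=\sup|F_1|$, and let $c_2$ bound both $\sup|F_2|$ and the variation of $F_2$ over a period. The function
\[
\Psi(y)=\int_0^1F_1(x)F_2(x+y)\,dx
\]
is periodic, has mean zero, and is bounded by $c_1c_2$.

For $s=(i+x)/n$ with $x\in[0,1)$ we have $F_1(ns)F_2(n's)=F_1(x)F_2(x+Ds)$. If $s'\in[t_i,t_{i+1}]$, then $|F_2(x+Ds)-F_2(x+Ds')|$ is at most the variation of $F_2$ on $[x+Dt_i,x+Dt_{i+1}]$. The integral of this variation over $x\in[0,1]$ is at most $c_2D/n$. Hence
\[
\Big|\int_{t_i}^{t_{i+1}}\big(F_1(ns)F_2(n's)-\Psi(Ds)\big)\,ds\Big|\le c_1c_2D/n^2 .
\]
The function $a$ is Lipschitz, and $[h,1]$ contains at most one incomplete grid interval. So the inner integral in \eqref{cov} equals
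\[
\int_h^1a(s)\Psi(Ds)\,ds+O(c_1c_2D/n).
\]
The primitive of $\Psi$ that vanishes at $0$ is bounded by $c_1c_2$. Integration by parts shows that the last integral is $O(c_1c_2/D)$. Finally, we may take $c_1c_2\le C(\log^2n)e^{-nh/\log n}$, and integration over $h$ gives the claim.
\end{proof}

\end{document}
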